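# A short proof of group optimality and safety against stationary opponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vu, Powers and Shoham introduced CorrStrategy(S), an algorithm for repeated $n$-player general-sum games. Their main theorem gives two guarantees after polynomially many rounds. Copies of the algorithm are nearly Pareto-optimal against stationary opponents, and each copy nearly obtains its guaranteed value against any opponents. We give a short, complete proof whose only outside probabilistic tool is the Azuma–Hoeffding inequality. We first implement two of the algorithm's modules more simply, so that the agents need neither synchronize nor detect opponents who pretend to be stationary. We then restore the original mechanisms of both modules and show that the same proof covers them, using one invariant and one telescoping sum.

## 1. INTRODUCTION

A learner in a game with many players may face three kinds of player at once: copies of itself (*self-agents*), opponents from a class it was designed for, and opponents about whom nothing is known. Vu, Powers and Shoham [10] proposed two criteria for such mixtures. Informally, they are:

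**Targeted Group Optimality:** *If there are no unknown opponents, the self-agents come close to a Pareto-optimal outcome, and none gets much less than it could guarantee alone.*

**Safety:** *Whoever the opponents are, no self-agent gets much less than it could guarantee alone.*

Their Theorem 1 states that CorrStrategy(S) meets both criteria when the target class consists of the stationary strategies. Its proof rests on three probabilistic lemmas, stated without proof. They concern classifying the players, approximating a distribution by a sequence, and timing random changes of sequence. A further argument is needed to show that a harmful opponent cannot keep posing as stationary.

Most of this can be avoided. The self-agents see the same history, so they can compute the same schedule, and a counting argument shows that the schedule is accurate. An agent that is paid too little can turn to a no-regret rule. That rule competes with every fixed mixed action, including the one the agent would use if it knew who was really stationary. A single concentration estimate is then the only probability in the proof.

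Section 2 discusses earlier work and Section 3 states the criteria exactly. Section 4 proves the theorem with the simpler modules. Section 5 proves it with the original ones, making precise the rules that [10] describes informally.

Throughout, $n$ players repeat a known simultaneous-move game and observe all past actions. Player $i$ has an action set $A_i$ of size at most $m$ and a payoff function $R_i$, normalized to $[0,1]$ and extended to distributions by taking expectations. The outcome of round $s$ is $a^s$, and $\bar R_i(t)=\frac1t\sum_{s\le t}R_i(a^s)$. Distances between distributions are in total variation, $\|\mu-\nu\|=\sum_a(\mu(a)-\nu(a))^+$. This distance bounds the difference between the expectations of any $[0,1]$-valued function.

## 2. RELATED WORK

The criteria extend the two-player criteria of Powers and Shoham [7]. From [10] we take the modular design, the signal, the linear program and the payoff check. The same authors develop their framework further in [8]; we have not examined the proofs there, and our comparisons are with [10]. Chakraborty and Stone [1] treat related criteria for opponents with bounded memory, and also use payoff checks for safety.

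Our ingredients are known. Conitzer and Sandholm [2] let identical agents select the same solution because they run the same program. That no-regret play secures the maximin value goes back to Hannan [5]; see also Fudenberg and Levine [4]. We use the no-regret rule of Zinkevich [11] and reproduce his short analysis. Our schedule is an easy, one-sided form of the chairman assignment studied by Tijdeman [9]. Mixing with a strictly feasible point, and replacing coordinates one after another, are both standard devices.

The closest construction is that of Loftin, Çelikok and Oliehoek [6]. Their two players follow a convention and fall back on no-regret learning. The convention is a stage-game equilibrium fixed in advance. Here the group, the game it faces and its guaranteed values must all be inferred from play. Our contribution is to combine these ideas into a short proof of the theorem of [10].

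## 3. THE CRITERIA

The players are divided into self-agents $C$, stationary players $S$ and unconstrained players $U$. The self-agents do not know this partition. Each $j\in S$ draws its actions independently from a fixed unknown distribution $\sigma_j$. The players in $U$ may use the whole history and correlate with one another, but they do not see the other players' current random choices.

Every self-agent is assumed to have at least two actions, as the signal in [10] also requires. This cannot be dropped. Suppose two one-action players have opposed interests in the choice of an indifferent self-agent. That agent has no way to learn which of the two is a self-agent.

For $i\in C$ define

$$r_i(a)=R_i(\sigma_S,a_{-S}),\qquad V_i=\max_{x\in\Delta(A_i)}\ \min_{a_{-i}}\ r_i(x,a_{-i}),$$

and let $x_i^*$ attain the maximum. Thus $V_i$ is the guaranteed value $V_g$ of [10]: what $i$ could secure if it were told $S$ and $\sigma_S$.

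When $U=\emptyset$, a distribution $\beta\in\Delta(A_C)$ is *Pareto-optimal* (PO) if no other such distribution raises some $r_i$, $i\in C$, without lowering another.

For all $\epsilon,\delta\in(0,1]$ we require a time $\tau$, polynomial in $n,m,1/\epsilon,1/\delta$, such that the following hold with probability at least $1-\delta$.

**Targeted Group Optimality:** *If $U=\emptyset$, there is a PO distribution $\beta$ such that $|\bar R_i(t)-r_i(\beta)|\le\epsilon$ and $\bar R_i(t)\ge V_i-\epsilon$ for all $i\in C$ and all $t>\tau$.*

**Safety:** *For any $U$, we have $\bar R_i(t)\ge V_i-\epsilon$ for all $i\in C$ and all $t>\tau$.*

## 4. CORRSTRATEGY(S): A SHORT PROOF

### 4.1 Algorithm Description

We use three tolerances,

$$\gamma=\frac\epsilon4,\qquad \rho=\frac{\gamma^2}{2n},\qquad \eta=\frac{\rho}{nm},$$

so that $\rho\le\gamma/8$. With $K=n(m+n+2)$, we also fix three times,

$$T=\left\lceil\frac{2}{\eta^2}\ln\frac{16K}{\eta^2\delta}\right\rceil,\qquad M=\left\lceil\frac{2T+n+1}{\rho}\right\rceil,\qquad \tau=\frac M\gamma .$$

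**Signal.** Play one action for $T$ rounds and a different action for the next $T$. Let $p_j$ be player $j$'s empirical distribution over all $2T$ rounds. Put $j$ in the set $B$ of presumed stationary players if its empirical distribution over the first $T$ rounds (equivalently, the last $T$) is within $1/4$ of $p_j$. The other players form the group $G$.

The *sub-game* on $G$ has payoffs $\hat r_j(a_G)=R_j(p_B,a_G)$. Let $v_j$ be the maximin value of $j\in G$ in it. The linear program $LP^*$ is

$$\text{maximize }\sum_{j\in G}\hat r_j(\alpha)\quad\text{over }\alpha\in\Delta(A_G),\quad\text{subject to }\hat r_j(\alpha)\ge v_j-\gamma\ \ (j\in G).$$

The product $\mu$ of the members' maximin strategies satisfies $\hat r_j(\mu)\ge v_j$ for every $j\in G$, so $LP^*$ is feasible.

**Coordinate.** Let $\alpha$ be the lexicographically first optimal solution. For the $k$th round of this module, schedule the first outcome $a\in A_G$ that has so far been scheduled fewer than $k\alpha(a)$ times, and play your own coordinate of it. Such an outcome exists because the counts sum to $k-1$. When $G$ has one member, this is the **Learn Best Response** module of [10].

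At the end of each round $t\ge M$, agent $i$ checks whether $\bar R_i(t)\ge v_i-2\gamma$. The first time the check fails, the agent *leaves* permanently for the last module.

**Secure Value.** Start from any mixed action. In round $s$, play $x^s$ and form the vector $g^s=(R_i(b,a^s_{-i}))_{b\in A_i}$. Let $x^{s+1}$ be the Euclidean projection of $x^s+\eta g^s$ onto $\Delta(A_i)$.

### 4.2 The Guarantee

**THEOREM 1.** *With these modules, CorrStrategy(S) satisfies Targeted Group Optimality and Safety for stationary opponents, with*

$$\tau=O\!\left(n^5m^2\epsilon^{-7}\log\frac{nm}{\epsilon\delta}\right).$$

**PROOF.** Write $E_s$ for expectation conditional on everything before round $s$, including private randomness. A *test* is a sequence of random variables $X^s\in[-1,1]$, with $X^s$ determined by the end of round $s$. The Azuma–Hoeffding inequality says that, for each test and each $t$, the bound

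$$\Big|\sum_{s\le t}(X^s-E_sX^s)\Big|\le\eta t\tag{1}$$

fails with probability at most $2e^{-\eta^2t/2}$. We use at most $K$ tests:

- the indicator of $a_j^s=b$, for each $j\in S$ and $b\in A_j$;
- the difference $R_i(a^s)-r_i(a^s)$, which has conditional mean zero, for each $i\in C$;
- at most $n+1$ more for each self-agent, named in the proof of Lemma 3.

The *good event* is that (1) holds for all these tests and all $t\ge T$. It fails with probability at most

$$2K\sum_{t\ge T}e^{-\eta^2t/2}\le 8K\eta^{-2}e^{-\eta^2T/2}\le\delta/2 .$$

We assume the good event from now on. There is one lemma for each module.

**LEMMA 1.** *We have $C\subseteq G$ and $S\subseteq B$. For $j\in S$, $i\in C$ and every outcome $a$,*

$$\|p_j-\sigma_j\|\le m\eta,\qquad |R_i(p_S,a_{-S})-r_i(a)|\le\rho .$$

*If $S\subseteq D\subseteq B$, then $i$'s maximin value for the payoff $R_i(p_D,\cdot)$ is at least $V_i-\rho$. In particular, $v_i\ge V_i-\rho$.*

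*Proof.* A self-agent's two empirical distributions are at distance $1/2$, so it belongs to $G$. For $j\in S$, (1) at times $T$ and $2T$ puts both distributions within $m\eta\le1/8$ of $\sigma_j$, so $j\in B$. Changing $\sigma_j$ to $p_j$ for each $j\in S$ in turn moves any payoff by at most $nm\eta=\rho$ in total.

Hence $x_i^*$ earns at least $V_i-\rho$ against $p_S$, whatever the remaining players do. This includes the case in which the players of $D\setminus S$ follow $p$. ∎

**LEMMA 2.** *Suppose $G=C$. Then $LP^*$ has an optimal solution $\alpha$ with the following property. If $t\ge M$ and no agent has left before round $t$, the empirical distribution of $a_C^1,\dots,a_C^t$ is within $2\rho$ of $\alpha$.*

*Proof.* All self-agents compute the same $\alpha$ and the same schedule. This $\alpha$ is a vertex of a polytope with at most $n+1$ constraints besides nonnegativity, so its support has at most $n+1$ outcomes. Only those outcomes are scheduled, and by round $t$ each has been scheduled fewer than $t\alpha(a)+1$ times. Allowing for the $2T$ signalling rounds, the distance is at most $(2T+n+1)/t\le\rho$. ∎

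**LEMMA 3.** *If agent $i$ leaves after round $\theta$, then for all $t\ge\theta$,*

$$\sum_{\theta<s\le t}R_i(a^s)\ge(t-\theta)V_i-5\rho t .$$

*Proof.* Projection does not increase the distance to $x_i^*$, so

$$\|x^{s+1}-x_i^*\|_2^2\le\|x^s-x_i^*\|_2^2-2\eta\,g^s\cdot(x_i^*-x^s)+\eta^2m .$$

The initial squared distance is at most $2$, and $t\ge T\ge\eta^{-2}$. Summing therefore gives

$$\sum_{\theta<s\le t}g^s\cdot(x_i^*-x^s)\le\frac1\eta+\frac{\eta mt}{2}\le2\rho t .$$

Take as tests $g^s\cdot x_i^*$ and $R_i(a^s)-g^s\cdot x^s$, both set to zero until the agent has left. After it leaves, the first has conditional mean at least $V_i$, by the definition of $x_i^*$, and the second has conditional mean zero. By (1), the total payoff is at least $(t-\theta)V_i-2\rho t-2\eta t$. ∎

*No unconstrained players.* Suppose $U=\emptyset$. Lemma 1 gives $G=C$ and $|\hat r_i-r_i|\le\rho$. If $t\ge M$ and nobody has left before round $t$, Lemma 2 and the test $R_i-r_i$ give

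$$|\bar R_i(t)-r_i(\alpha)|\le3\rho\qquad(i\in C).\tag{2}$$

It follows that $\bar R_i(t)\ge\hat r_i(\alpha)-4\rho\ge v_i-2\gamma$, so every agent passes its check. By induction nobody ever leaves, and (2) holds for all $t\ge M$.

Choose $\beta$ to maximize $\sum_{i\in C}r_i(\beta)$ subject to $r_i(\beta)\ge r_i(\alpha)$ for all $i\in C$. This $\beta$ is PO. It may be slightly infeasible for $LP^*$, but with $\lambda=2\rho/\gamma=\gamma/n$ it satisfies

$$\hat r_i(\beta)\ge\hat r_i(\alpha)-2\rho\ge v_i-(1+\lambda)\gamma .$$

The mixture $(1-\lambda)\beta+\lambda\mu$ therefore pays each $i$ at least $v_i-(1-\lambda^2)\gamma$ in the sub-game, and so is feasible. The optimality of $\alpha$ now gives $\sum_i\hat r_i(\alpha)\ge\sum_i\hat r_i(\beta)-n\lambda$. Hence

$$\sum_{i\in C}\big(r_i(\beta)-r_i(\alpha)\big)\le n\lambda+2n\rho\le2\gamma .$$

Every term is nonnegative, so every term is at most $2\gamma$. With (2), this gives $|\bar R_i(t)-r_i(\beta)|\le2\gamma+3\rho\le\epsilon$. The lower bound $V_i-\epsilon$ is covered by the next case.

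*Arbitrary players.* Fix $i\in C$ and $t>\tau$. Let $\theta$ be the round after which $i$ leaves, or $t$ if it has not left by then. The first $\theta$ rounds pay at least $\theta(v_i-2\gamma)-M$ in total. This is trivial if $\theta\le M$. Otherwise it follows from the check passed after round $\theta-1$.

Lemma 3 covers any remaining rounds, and Lemma 1 gives $v_i\ge V_i-\rho$. Thus

$$\bar R_i(t)\ge V_i-2\gamma-6\rho-M/t\ge V_i-\epsilon .\qquad\square$$

*Remark.* The lexicographic rule uses the numbering of players and actions that comes with the game. If the agents hold differently numbered copies, they can build a common numbering from play, in the spirit of Crawford and Haller [3].

After signalling, each member of $G$ spends $m$ rounds playing all its actions, which are numbered by first appearance in those rounds. It then chooses between its first two actions by a fair coin for $\lceil\log_2(n^2/\delta)\rceil$ rounds. If $G=C$, the resulting strings are distinct with probability at least $1-\delta/2$, and they order the members. The extra rounds are added to $2T$ in the definition of $M$. If the procedure fails, an agent may play anything until it leaves, since the safety argument does not depend on that play.

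## 5. CORRSTRATEGY(S): THE ORIGINAL MODULES

In [10], the agents coordinate by changing sequences at random times. They secure their values by playing maximin strategies while testing the presumed stationary players. The proof above uses these two modules only through Lemmas 2 and 3, so only those lemmas need to be proved again. No common numbering is needed. Set

$$L=\left\lceil\frac{n+1}{\rho}\right\rceil,\quad q=\frac{\delta}{4n^2L},\quad H=\left\lceil\frac1q\ln\frac{4n}\delta\right\rceil,\quad M=\left\lceil\frac{2T+H+L}\rho\right\rceil,\quad\tau=\frac M\gamma .$$

**Coordinate by random switching.** A *plan* is a sequence of $L$ outcomes in $A_G$ whose empirical distribution is within $\rho$ of an optimal solution of $LP^*$. Plans exist: take the first $L$ terms of the schedule in Section 4. A member's coordinates in a plan form its *row*.

Each agent starts with its row from any plan. In round $k$ of the module it plays entry $k$, modulo $L$, of its current row. Before each round it tosses a coin with probability $q$ of heads, and the first head marks its *turn*.

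At its turn, the agent regards a member as *switched* if the row that member showed in the last $L$ rounds differs from the row it showed in the module's first $L$ rounds. A plan is *open* if it agrees with the current rows of all switched members. If some open plan gives the agent a new row, it adopts that row. Otherwise, or if fewer than $L$ rounds have passed, it keeps its row. An agent alone in $G$ simply plays a pure best response in the sub-game.

**Secure Value by replacement tests.** Agent $i$ keeps a list $D$, initially $B$, and plays a maximin strategy for $R_i(p_D,\cdot)$. After round $s$ it goes through the list in a fixed order, replacing each action $a_j^s$ by a fresh draw from $p_j$ and retaining the earlier replacements. It charges $j$ the signed increase $d_j^s$ in $R_i$ caused by replacing $j$'s action. It removes $j$ from the list if $j$'s total charge then exceeds $2m\eta s$.

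Besides fixing thresholds, these descriptions settle two points that need care in [10].

- *A switching agent must match the earlier rows.* That is the stated aim in [10], but the constraints written there match only action frequencies. Suppose three agents with actions $0,1$ are each paid $1$ for an even sum and $0$ otherwise, and the first two alternate between $00$ and $11$. The uniform distribution on $\{011,101\}$ is optimal and matches their frequencies, yet a third agent following it earns nothing.
- *The replacements must accumulate.* Suppose an action pays $1$ only when four opponents split two against two, and all four copy one fair coin. The action appears to be worth $3/8$ and actually pays $0$. Replacing a single opponent's action never reveals this.

**THEOREM 2.** *With random switching and replacement tests, CorrStrategy(S) satisfies Targeted Group Optimality and Safety for stationary opponents, with $\tau$ polynomial in $n,m,1/\epsilon,1/\delta$.*

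**PROOF.** *Lemma 2.* The claim is immediate for a lone agent, whose best response solves $LP^*$. Otherwise, the turns are independent geometric variables. Except with probability

$$nLq+\binom n2\,2Lq+ne^{-qH}\le\delta/2,$$

they all fall in rounds $L+1,\dots,H$ of the module and are at least $L$ rounds apart. Each agent then reads all earlier changes correctly, and nobody leaves before the last turn.

The following invariant holds: *an open plan exists, and every open plan agrees with the row of every agent that has had its turn.* If an agent changes its row, the open plans shrink to the nonempty set of those containing the new row. If it keeps its row, every open plan already contains that row.

After the last turn, the agents therefore cycle through one plan. All but at most $2T+H+L\le\rho t$ of the first $t$ rounds form complete cycles of it. The empirical distribution is thus within $\rho$ of the plan's, and within $2\rho$ of an optimal solution.

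*Lemma 3.* Let $Z^s$ be $i$'s payoff after all the replacements for round $s$. The charges telescope:

$$R_i(a^s)=Z^s-\sum_j d_j^s .$$

Take as tests $Z^s$ and $d_j^s$ for $j\ne i$, each set to zero in rounds where it is undefined.

Let $j\in S$. Given the past, its action and its replacement are independent of the other coordinates, so $E_sd_j^s\le\|p_j-\sigma_j\|\le m\eta$. By (1), its total charge through round $s$ is at most $(m+1)\eta s\le2m\eta s$, and it is never removed. Hence $S\subseteq D$ always, and Lemma 1 gives $E_sZ^s\ge V_i-\rho$ for $s>\theta$.

Any player stops being charged once it crosses the threshold. Its total through round $t$ is therefore at most $2m\eta t+1\le3m\eta t$. Summing the identity and applying (1) to $Z^s$, we obtain

$$\sum_{\theta<s\le t}R_i(a^s)\ge(t-\theta)(V_i-\rho)-\eta t-3nm\eta t\ge(t-\theta)V_i-5\rho t .$$

The rest of the proof of Theorem 1 applies unchanged. The total failure probability is at most $\delta$. $\square$

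An agent in [10] also leaves when any member of the group falls more than $\epsilon$ below its target payoff. This check may be added from round $M$ on, taking the targets to be the sub-game payoffs of the sequence being played. Leaving earlier does not affect the safety argument. When $U=\emptyset$, (2) keeps every member within $5\rho<\epsilon$ of its target, so the added check never fails.

## 6. CONCLUSIONS AND FUTURE WORK

The guarantee for CorrStrategy(S) follows from one concentration estimate and one elementary fact about each module. Safety rests on a monotonicity property: wrongly presuming a player stationary cannot lower an agent's estimated maximin value. With a shared schedule and a no-regret fallback, neither synchronization nor detection is needed, and $\tau$ depends only logarithmically on $1/\delta$.

We have not optimized the exponents. Theorem 2 bounds the number of rounds, and we make no claim about the computational cost of finding an open plan. It would be interesting to find an equally short proof for the bounded-memory opponents also treated in [10]. Those opponents react to the agent's play, so competing with a fixed mixed action no longer suffices.
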